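# Sharp Limits of Convexity-Preserving Penalties in Long, Small-Step LMS Filters for Multi-Clustering System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

To determine how much a least mean square (LMS) filter can gain from block-sparsity, this paper minimizes its average steady-state mean square deviation (MSD) over the penalty itself. The unknown system follows the Markov-Gaussian model of Jiang and Gu, with density at most $1/2$ and fixed average block length $B\ge2$. The penalty may couple the taps in any way, provided that the cost stays uniformly strongly convex and the attraction is small compared with the gradient noise. We consider independent white Gaussian regressors at a fixed signal-to-noise ratio, in the limit of long filters and then of small normalized step-size.

In this setting we prove a lower bound, with its exact constant, on the excess MSD over a filter that knows the support. We also construct a nearest-neighbor penalty that attains it. No admissible penalty improves on optimally tuned $l_0$-LMS by more than the factor $B^{4/5}$, and this factor is reached for very sparse systems. Sums of functions of the Euclidean norms of disjoint groups of a fixed size, including the penalty of block-sparse LMS, gain at most $(8/27)^{1/5}B^{2/5}$.

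## 1 Introduction

Echo paths and many transmission channels have long impulse responses whose nonzero coefficients gather in a few clusters. A common way to exploit such structure is to add a penalty to the LMS cost. The $l_0$-LMS algorithm [2] penalizes each tap separately. Jiang and Gu [1] introduced block-sparse LMS (BS-LMS), which penalizes the norms of consecutive groups of $P$ taps, together with a Markov-Gaussian (M-G) model of clustered responses. They derived an approximate average steady-state MSD and minimized it over $P$ and the intensity of the attraction. The saving permits a larger step-size than that of $l_0$-LMS at equal accuracy.

That optimization stays within one formula for the penalty, so it does not reveal how much of the available gain BS-LMS collects. Overlapping groups, other shapes, or long-range couplings might do much better.

We settle this question for all penalties that keep the cost uniformly strongly convex and whose attraction is small compared with the gradient noise. The results concern M-G systems, independent white Gaussian regressors, a fixed signal-to-noise ratio (SNR), long filters, and a small normalized step-size. They hold uniformly in the density $S\le1/2$ of nonzero coefficients.

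* The smallest MSD, divided by that of a support-aware oracle, is $1+(1+o(1))\gamma^2\mathcal E$. Here $\mathcal E$ is the explicit excess of optimally tuned $l_0$-LMS, and $\gamma$ is a Chernoff coefficient of the Markov chain.
* A penalty in which each tap consults only its two neighbors attains this value.
* For a fixed average block length $B\ge2$, the largest gain over $l_0$-LMS is $B^{4/5}$. Group-norm penalties of any fixed partition size gain less than its square root.

Section 2 discusses earlier work, and Section 3 describes the filters. Section 4 gives two lemmas that hold for every admissible penalty. Section 5 treats the M-G model, and Section 6 contains the main results. Section 7 evaluates their constants, and Section 8 concludes. The longer proofs are collected in Section 9.

## 2 Related Work

### 2.1 Sparse and Block-Sparse LMS

The closest works are [1] and the analysis of $l_0$-LMS by Su et al. [3], on which it builds. Both treat the tap-weights as Gaussian, an approximation that is not used here. Convex and group penalties for LMS are studied in [4], and their online tuning in [5]. These papers analyze or tune given penalties. We know of no earlier sharp lower bound for LMS over a general class of nonseparable penalties.

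### 2.2 Lower Bounds for Regularized Estimation

Lower bounds over classes of convex penalties are known for batch regression [6, 7, 8]. They concern the minimizer of a penalized cost. A constant-step filter keeps fluctuating about such a minimizer, and behaves more like a draw from a posterior distribution. The conflict behind our bound is known for the Laplace prior, whose posterior cannot both concentrate on the zero coordinates and leave the others nearly unbiased [9, 10]. Lemma 2 gives a sharp form of this conflict for all strongly log-concave laws. General bias-variance inequalities appear in [11].

### 2.3 Penalties Without a Known Partition

Letting neighbors control the shrinkage of a coefficient is the idea of social sparsity [12] and pattern-coupled Bayesian learning [13]. Overlapping nonconvex penalties that preserve convexity of the cost appear in [14], and nonconvex penalties with latent partitions in [15]. Our construction combines neighbor coupling with the minimax concave penalty [16]. The contribution here is the choice of thresholds and the proof that no admissible penalty does better.

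### 2.4 Diffusion Approximation

Diffusion limits of adaptive algorithms are classical [17], and discretized Langevin equations with nonsmooth convex potentials are analyzed in [18, 19]. We use a synchronous coupling, as in [19], with a random time change that absorbs the non-Gaussian gradient noise of LMS.

## 3 Penalized LMS

### 3.1 Algorithm Description

Let $\mathbf s\in\mathbb R^L$ be the unknown response, $\mathbf x_n$ the regressor, and $v_n$ the noise. A penalty $R:\mathbb R^L\to\mathbb R$ defines the filter

$$
\mathbf w_{n+1}=\mathbf w_n+\mu e_n\mathbf x_n-\mu\nabla R(\mathbf w_n),\qquad e_n=\mathbf x_n^{\rm T}(\mathbf s-\mathbf w_n)+v_n,\qquad \mathbf w_0=\mathbf 0. \tag{1}
$$

At kinks, $\nabla R$ is any Borel choice of subgradient. All norms are Euclidean. The average MSD is $D_n={\rm E}\|\mathbf w_n-\mathbf s\|^2$, where the expectation includes $\mathbf s$.

### 3.2 Relationship with $l_0$-LMS and BS-LMS

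Define

$$
\phi_{\lambda,\varrho}(x)=-\frac{(\lambda-\varrho|x|)_+^2}{2\varrho}. \tag{2}
$$

Let $\mathbf w_{[i]}$ be the $i$th group of $P$ consecutive taps, where $P$ divides $L$. BS-LMS with the parameters $\alpha,\kappa$ of [1] is (1) with

$$
R(\mathbf w)=\sum_i\phi_{\lambda,\varrho}(\|\mathbf w_{[i]}\|),\qquad \lambda=\frac{2\alpha\kappa}{\mu},\qquad \varrho=\frac{2\alpha^2\kappa}{\mu}.
$$

The case $P=1$ is $l_0$-LMS.

## 4 Performance of Penalized LMS for General Systems

### 4.1 Assumptions

1. The regressors $\mathbf x_n\sim N(\mathbf 0,\mathbf I)$, the noises $v_n\sim N(0,\sigma_v^2)$, and $\mathbf s$ are all independent, and ${\rm E}\|\mathbf s\|^2<\infty$.
2. For a fixed $\rho\in(0,1)$, the function $R(\mathbf w)+\rho\|\mathbf w\|^2/2$ is convex. We write $m=1-\rho$.
3. $R$ is Lipschitz with constant $\Lambda\sqrt L$.

A penalty satisfying Assumptions 2 and 3 is called *admissible*.

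Assumption 1 is the usual independence model, with unit input power. For BS-LMS, Assumption 2 reads $2\alpha^2\kappa\le\rho\mu$. It thus extends to general penalties the condition $2\alpha^2\kappa\ll\mu$ imposed in [3] and adopted in [1].

### 4.2 Steady-State Law and a Trade-Off

Put $\sigma^2=\mu\sigma_v^2/2$ and define the probability law

$$
\Pi_{\mathbf s}(d\mathbf w)\propto e^{-U(\mathbf w)/\sigma^2}d\mathbf w,\qquad U(\mathbf w)=\tfrac12\|\mathbf w-\mathbf s\|^2+R(\mathbf w). \tag{3}
$$

Let $D_\Pi={\rm E}\int\|\mathbf w-\mathbf s\|^2\,\Pi_{\mathbf s}(d\mathbf w)$, and let $\nu=\mu L$ be the normalized step-size.

**Lemma 1.** *Under Assumptions 1–3 there are $\nu_0,C>0$, depending only on $\rho$, such that for $\nu\le\nu_0$,*

$$
\limsup_{n\to\infty}\left(\sqrt{D_n}-\sqrt{D_\Pi}\right)^2\le C\left(\nu D_\Pi+\nu\Lambda^2+\nu\sigma^2+\Lambda\sigma\sqrt{\nu L}\right). \tag{4}
$$

*Proof.* See Appendix 9.2. ∎

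The next lemma concerns one tap, measured in units of $\sigma$. Let $f(a)=f_0e^{-\eta^2a^2/2}$, with $f_0=\eta/\sqrt{2\pi}$, be the density of a nonzero coefficient. For weights $q_0,q_1>0$, define

$$
\Phi(q_0,q_1)=\min_{\lambda>0}\left\{\frac{2q_0}{\lambda^2}+\frac{2q_1f_0\lambda^3}{3\rho}\right\}=\frac{10}{3}\left(\frac{f_0}{2\rho}\right)^{2/5}q_0^{3/5}q_1^{2/5}. \tag{5}
$$

The minimizer is

$$
t=t(q_0,q_1)=\left(\frac{2\rho q_0}{f_0q_1}\right)^{1/5}. \tag{6}
$$

**Lemma 2.** *Let $V:\mathbb R\to\mathbb R$ be $m$-strongly convex, and let $X$ have density proportional to $e^{ax-V(x)}$ under ${\rm E}_a$. For every $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$ and $\rho$, such that $\eta\le c$ and $\eta t\le c$ imply*

$$
q_0{\rm E}_0X^2+q_1\int{\rm E}_a(X-a)^2f(a)\,da\ \ge\ q_1(1-C\eta)+(1-\epsilon)\Phi(q_0,q_1).
$$

*Proof.* See Appendix 9.3. ∎

**Remark 1.** The two terms in (5) have a simple meaning. A restoring force of size $\lambda$ leaves a zero tap with variance about $2/\lambda^2$. Convexity prevents that force from vanishing before distance $\lambda/\rho$, so small nonzero coefficients are biased.

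## 5 A Chernoff Coefficient of the Markov-Gaussian Model

In the model $\mathcal M(L,p_1,p_2,\sigma_s^2)$ of [1], the support of $\mathbf s$ is a Markov chain with

$$
{\rm P}\{s_k=0\mid s_{k-1}=0\}=p_1,\qquad {\rm P}\{s_k\ne0\mid s_{k-1}\ne0\}=p_2.
$$

The nonzero coefficients are independent $N(0,\sigma_s^2)$ variables. As in the proofs of [1], the chain is taken to be stationary. We assume $1/2\le p_2\le p_1<1$. The density and the average block length then satisfy

$$
S=\frac{1-p_1}{2-p_1-p_2}\le\frac12,\qquad B=\frac1{1-p_2}\ge2.
$$

Consider a tap and $j\in\{0,1,2\}$ of its immediate neighbors. Let $z\in\{0,1\}^j$ be a support pattern of these neighbors, with $j_0$ zeros and $j_1$ ones. The chain is reversible. Hence the probabilities of seeing $z$ together with a zero tap and together with a nonzero tap are, respectively,

$$
q_0(z)=(1-S)p_1^{j_0}(1-p_1)^{j_1},\qquad q_1(z)=S(1-p_2)^{j_0}p_2^{j_1}. \tag{7}
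$$

The Chernoff coefficient of order $3/5$ between the two rows of the transition matrix is

$$
\gamma=p_1^{3/5}(1-p_2)^{2/5}+(1-p_1)^{3/5}p_2^{2/5}. \tag{8}
$$

**Property 1.** *We have*

$$
\sum_zq_0(z)^{3/5}q_1(z)^{2/5}=(1-S)^{3/5}S^{2/5}\gamma^{j}.
$$

*Moreover $B^{-2/5}\le\gamma\le1$, and $\gamma\to B^{-2/5}$ as $S\to0$ with $B$ fixed. The odds $q_0(z)/q_1(z)$ are at most $B^2/S$ and are nonincreasing in each entry of $z$.*

*Proof.* The sum factorizes over the neighbors. Hölder's inequality gives $\gamma\le1$. The lower bound follows from $p_2\ge1-p_2$ and $p_1^{3/5}+(1-p_1)^{3/5}\ge1$. The limit holds because $p_1\to1$. Finally, a zero neighbor multiplies the odds by $p_1B\in[1,B]$, and a nonzero neighbor multiplies them by $(1-p_1)/p_2\le1$. ∎

## 6 Performance Limits for Block-Sparse Systems

Two further assumptions fix the regime.

4. The response follows the model of Section 5. The quantities $B$, $\rho$, $\sigma_s$ and ${\rm SNR}=LS\sigma_s^2/\sigma_v^2$ are fixed. Limits are taken in this order: $n\to\infty$; then $L\to\infty$ with $\nu$ and $S$ fixed; then $\nu\to0$. The symbol $o(1)$ refers to the last limit and is uniform in $S\in(0,1/2]$.
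5. $\Lambda=\Lambda_L$ is a prescribed sequence with $\sigma_s\le\Lambda_L=o(\sqrt L)$.

Since $\sigma_v$ is of order $\sqrt L$, Assumption 5 says that the attraction $\mu\nabla R$ is of smaller order than the gradient noise $\mu v_n\mathbf x_n$.

We compare three families of admissible penalties.

* $\mathcal F_\infty$ contains all of them.
* $\mathcal F_P$ contains those of the form $\sum_iR_i(\mathbf w_{[i]})$.
* $\mathcal G_P$ contains the *group-norm penalties* $\sum_ir_i(\|\mathbf w_{[i]}\|)$, among them that of BS-LMS.

A penalty may depend on all the parameters, but not on the realization of $\mathbf s$.

An LMS filter restricted to the true support has MSD $LS\sigma^2(1+O(\nu))$. We therefore measure a family $\mathcal F$ by

$$
J(\mathcal F)=\lim_{L\to\infty}\ \inf_{R\in\mathcal F}\ \lim_{n\to\infty}\frac{D_n}{LS\sigma^2}.
$$

Each limit may be read as a lower or an upper limit. The results hold for every reading.

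### 6.1 The Lower Bound and a Penalty That Attains It

Define

$$
\mathcal E=\frac{10}{3}\left(\frac{\nu(1-S)^3}{16\pi\rho^2S^2\,{\rm SNR}}\right)^{1/5} \tag{9}
$$

and

$$
\Gamma_1=1,\qquad \Gamma_P=\frac{2\gamma+(P-2)\gamma^2}{P}\quad(2\le P<\infty),\qquad \Gamma_\infty=\gamma^2.
$$

**Theorem 1.** *Under Assumptions 1–5, for every fixed $P\in\{1,2,\dots\}\cup\{\infty\}$,*

$$
J(\mathcal F_P)\ \ge\ 1+(1-o(1))\,\Gamma_P\,\mathcal E.
$$

*Proof.* See Appendix 9.4. ∎

We now construct a matching penalty. From here on, $\eta=\sigma/\sigma_s$ and $\tau=(\eta S)^{-1/5}$.

Write $j\sim k$ if $|j-k|=1$ and the two taps lie in the same group. For $P=\infty$ the whole filter is one group. For a pattern $z=(z_j)_{j\sim k}$, let $t(z)$ be the threshold (6) with the weights (7).

Fix a smooth even function $\chi_1:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$, and put $\chi_0=1-\chi_1$. For a large constant $M$, let $T=M\tau$ and $\rho'=\rho-C_0/M$. Define

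$$
R(\mathbf w)=\sigma^2R^\star(\mathbf w/\sigma),\qquad R^\star(\mathbf u)=\sum_k\sum_z\phi_{t(z),\rho'}(u_k)\prod_{j\sim k}\chi_{z_j}(u_j/T). \tag{10}
$$

Each tap is thus attracted to zero with a strength selected by the apparent states of its neighbors. One iteration costs $O(L)$ operations.

**Theorem 2.** *Under Assumptions 1–5, fix $P\in\{1,2,\dots\}\cup\{\infty\}$. There are constants $C_0,C$ such that, for every sufficiently large fixed $M$ and all sufficiently small $\nu$, the penalty (10) belongs to $\mathcal F_P$ and satisfies*

$$
J(\{R\})\le1+(1+C/M+o(1))\,\Gamma_P\,\mathcal E.
$$

*Consequently,*

$$
J(\mathcal F_P)=1+(1+o(1))\,\Gamma_P\,\mathcal E. \tag{11}
$$

*Proof.* See Appendix 9.5. ∎

**Remark 2.** For $P=1$, the filter defined by (10) is $l_0$-LMS. With $\alpha$ and $\kappa$ both tuned, $l_0$-LMS is therefore asymptotically optimal among admissible tapwise penalties. Clustering multiplies its excess MSD by $\gamma^2$ at best, one factor $\gamma$ for each neighbor. Couplings of longer range cannot improve this constant.

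### 6.2 The Gap Left by BS-LMS

For $P\ge2$, the probabilities that a group contains no nonzero coefficient and exactly one are

$$
\pi_0=(1-S)p_1^{P-1},\qquad \pi_1=S\left(\frac{2p_1^{P-2}}{B}+\frac{(P-2)p_1^{P-3}}{B^2}\right).
$$

**Theorem 3.** *Under Assumptions 1–5, for every fixed $P\ge2$,*

$$
J(\mathcal G_P)=(1+o(1))\left(\frac{1-\pi_0}{S}+\Gamma_P'\,\mathcal E\right),\qquad \Gamma_P'=\frac1P\left(\frac{P(P+1)\pi_0}{2(1-S)}\right)^{3/5}\left(\frac{\pi_1}{S}\right)^{2/5}.
$$

*BS-LMS with suitable $\alpha$ and $\kappa$ attains this value.*

*Proof.* See Appendix 9.6. ∎

The term $(1-\pi_0)/S$ is the border effect of [1], where it equals $\overline Q/(LS)$. Theorem 3 shows that no admissible group-norm penalty avoids it.

**Corollary 1.** *Under Assumptions 1–5, for every fixed $P\ge2$,*

$$
\frac{J(\mathcal F_1)}{J(\mathcal F_\infty)}\le(1+o(1))B^{4/5},\qquad \frac{J(\mathcal F_1)}{J(\mathcal G_P)}\le(1+o(1))\left(\frac8{27}\right)^{1/5}B^{2/5}.
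$$

*If $S^2/\nu\to0$, the first bound is an equality, and so is the second for $P=2$.*

*Proof.* The first ratio is $(1+o(1))(1+\mathcal E)/(1+\gamma^2\mathcal E)$, and $\gamma^{-2}\le B^{4/5}$ by Property 1.

For the second ratio, pass to a subsequence along which $S$ converges. If the limit is positive, then $\mathcal E\to0$ and the ratio is at most $1+o(1)$. If the limit is zero, then

$$
(\Gamma_P')^5\to\frac{(P+1)^3}{8P^2}\left(\frac2B+\frac{P-2}{B^2}\right)^2\ge\frac{27}{8B^2},
$$

with equality at $P=2$. Both cases give the bound, because $1\le(1-\pi_0)/S\le P$ and $8B^2/27>1$.

If $S^2/\nu\to0$, then $S\to0$ and $\mathcal E\to\infty$, which gives the equalities. ∎

**Corollary 2.** *Under Assumptions 1–5 with $S$ fixed, $J(\mathcal F_1)\to1$, whereas $J(\mathcal G_P)\to(1-\pi_0)/S\ge1+1/B$ for every fixed $P\ge2$.*

*Proof.* Here $\mathcal E\to0$. The quantity $1-\pi_0$ increases with $P$ and equals $S+S/B$ at $P=2$. ∎

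At a fixed density and a small enough step-size, fully tuned $l_0$-LMS therefore beats BS-LMS of any given partition size $P\ge2$. This does not contradict [1], where $\alpha$ is held fixed.

**Remark 3.** In [1], a steady-state gain is spent on a larger step-size. When $S^2/\nu\to0$, the optimal MSD of each family is asymptotically proportional to $\nu^{6/5}$. At equal MSD in this regime, the step-size can therefore exceed that of $l_0$-LMS by the factor $B^{2/3}$ and no more. For group-norm penalties the factor is $\sqrt{2/3}\,B^{1/3}$.

## 7 Numerical Values

The table evaluates the limiting constants for the three models of [1] with $S=0.1$. The entries are computed from the formulas above and are not simulation results.

| $(p_1,p_2)$ | $B$ | $\gamma$ | Largest reduction of the excess MSD, $\gamma^{-2}$ | Smallest border factor, $1+1/B$ |
|---|---|---|---|---|
| $(0.98,\,0.82)$ | 5.6 | 0.586 | 2.9 | 1.180 |
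| $(0.99,\,0.91)$ | 11.1 | 0.440 | 5.2 | 1.090 |
| $(0.995,\,0.955)$ | 22.2 | 0.329 | 9.2 | 1.045 |

## 8 Conclusion

For long, small-step LMS filters with independent white Gaussian regressors, we have found the best steady-state MSD that an admissible penalty can achieve on M-G systems. A nearest-neighbor penalty attains it. BS-LMS is optimal among group-norm penalties of its partition size, but on very sparse systems that family collects less than the square root of the possible gain.

The results do not cover correlated regressors, penalties that make the cost nonconvex, or attractors that are not gradients. They also do not determine the optimal learning curve.

## 9 Appendix

### 9.1 Constants and an Auxiliary Lemma

Under Assumption 4 we have $\eta^2=\nu S/(2\,{\rm SNR})$, so $\sigma$ does not depend on $L$. Uniformly in $S$,

$$
\tau\to\infty,\qquad \eta\tau\to0,\qquad \mathcal E\asymp\eta\tau^3,\qquad S\mathcal E\asymp\tau^{-2},\qquad \sqrt\nu=o(\mathcal E). \tag{12}
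$$

For a tap with $j$ neighbors, Property 1 gives

$$
t(z)\le C\tau,\qquad \sum_z\Phi(q_0(z),q_1(z))=S\gamma^j\mathcal E. \tag{13}
$$

The average of $\gamma^j$ over the taps is $\Gamma_P$ (in the limit $L\to\infty$ when $P=\infty$).

For $a\ge0$, the minimizer of $(x-a)^2/2+\phi_{\lambda,\varrho}(x)$ lies at distance

$$
\theta_{\lambda,\varrho}(a)=\left(a-\frac{(a-\lambda)_+}{1-\varrho}\right)_+
$$

from $a$. The graph of this function is a triangle with height $\lambda$ and base $[0,\lambda/\varrho]$. Hence, for $c\ge0$,

$$
\int_0^\infty(\theta_{\lambda,\varrho}(a)-c)_+^2\,da=\frac{(\lambda-c)_+^3}{3\varrho}. \tag{14}
$$

**Lemma 3.** *Let $V:\mathbb R^d\to\mathbb R$ be $m$-strongly convex with minimizer $x^*$, and let $X$ have density proportional to $e^{-V}$.*

*(a) $\|X-x^*\|$ is stochastically dominated by the norm of an $N(\mathbf 0,\mathbf I_d/m)$ vector. In particular, ${\rm E}\|X-x^*\|^2\le d/m$.*

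*(b) If $V$ has slope at least $t$ along every ray from $x^*$, then ${\rm E}\|X-x^*\|^2\le d(d+1)/t^2$.*

*Proof.* Condition on the direction of $X-x^*$. The density of the radius $r$ has a nonincreasing ratio to $r^{d-1}e^{-mr^2/2}$ in case (a), and to $r^{d-1}e^{-tr}$ in case (b). A monotone likelihood ratio implies stochastic domination. ∎

### 9.2 Proof of Lemma 1

Put $G=\Lambda\sqrt L$. The minimizer of $U$ is within $G$ of $\mathbf s$, so $D_\Pi<\infty$ by Lemma 3.

*Representation of one step.* Given $\mathbf h_n=\mathbf w_n-\mathbf s$, the error $e_n$ is Gaussian with variance $\varsigma^2=\sigma_v^2+\|\mathbf h_n\|^2$. Moreover, $\mathbf x_n$ equals $-\mathbf h_ne_n/\varsigma^2$ plus an independent centered Gaussian vector with covariance $\mathbf I-\mathbf h_n\mathbf h_n^{\rm T}/\varsigma^2$. Thus (1) has the same law as

$$
\mathbf w_{n+1}=\mathbf w_n-\mu Z_n^2\mathbf h_n-\mu\nabla R(\mathbf w_n)+\mu|Z_n|\mathbf A_n\boldsymbol\zeta_n, \tag{15}
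$$

where $Z_n\in\mathbb R$ and $\boldsymbol\zeta_n\in\mathbb R^L$ are independent standard Gaussians and $\mathbf A_n=(\varsigma^2\mathbf I-\mathbf h_n\mathbf h_n^{\rm T})^{1/2}$. The eigenvalues of $\mathbf A_n$ lie in $\{\sigma_v,\varsigma\}$, so $\|\mathbf A_n-\sigma_v\mathbf I\|_{\rm op}\le\|\mathbf h_n\|$.

*Coupling.* For a finite convex $U$ with $e^{-U/\sigma^2}$ integrable, the Langevin equation

$$
d\mathbf Y_r=-\nabla U(\mathbf Y_r)\,dr+\sqrt2\,\sigma\,d\mathbf W_r
$$

has a stationary solution with marginal law $\Pi_{\mathbf s}$ (see, e.g., [19]). Take the $Z_n$ independent of $(\mathbf s,\mathbf Y,\mathbf W)$, and set

$$
r_0=0,\qquad r_{n+1}=r_n+\mu Z_n^2,\qquad \boldsymbol\zeta_n=\frac{\mathbf W_{r_{n+1}}-\mathbf W_{r_n}}{\sqrt\mu\,|Z_n|}.
$$

Then $(Z_n,\boldsymbol\zeta_n)$ is standard Gaussian and independent of the past, so it may drive (15). Given $\mathbf s$, the vector $\mathbf Y_{r_n}$ has law $\Pi_{\mathbf s}$.

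Since $\sqrt{2\mu}\,\sigma=\mu\sigma_v$, the difference $\boldsymbol\delta_n=\mathbf w_n-\mathbf Y_{r_n}$ has increment

$$
\boldsymbol\Delta_n=-\mu Z_n^2\mathbf h_n-\mu\nabla R(\mathbf w_n)+\int_{r_n}^{r_{n+1}}\nabla U(\mathbf Y_r)\,dr+\mu|Z_n|(\mathbf A_n-\sigma_v\mathbf I)\boldsymbol\zeta_n.
$$

*Contraction.* From ${\rm E}Z_n^2=1$ we get

$$
{\rm E}\langle\boldsymbol\delta_n,\boldsymbol\Delta_n\rangle=-{\rm E}\int_{r_n}^{r_{n+1}}\langle\boldsymbol\delta_n,\nabla U(\mathbf w_n)-\nabla U(\mathbf Y_r)\rangle\,dr.
$$

Put $\mathbf u=\mathbf Y_r-\mathbf Y_{r_n}$, so that $\mathbf w_n-\mathbf Y_r=\boldsymbol\delta_n-\mathbf u$. By strong convexity and $\|\nabla R\|\le G$, the integrand is at least

$$
m\|\boldsymbol\delta_n-\mathbf u\|^2-\|\mathbf u\|\left(\|\boldsymbol\delta_n-\mathbf u\|+2G\right)\ \ge\ \frac m2\|\boldsymbol\delta_n\|^2-C\|\mathbf u\|^2-2G\|\mathbf u\|.
$$

Stationarity gives ${\rm E}\|\nabla U(\mathbf Y_r)\|^2\le2D_\Pi+2G^2$. Conditionally on all the $Z_i$, it follows that

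$$
{\rm E}\|\mathbf u\|^2\le C(1+Z_n^4)\beta^2,\qquad \beta^2=\mu^2(D_\Pi+G^2)+\nu\sigma^2.
$$

Also ${\rm E}\|\mathbf h_n\|^2\le2{\rm E}\|\boldsymbol\delta_n\|^2+2D_\Pi$, so

$$
{\rm E}\|\boldsymbol\Delta_n\|^2\le C\mu^2\left(L\,{\rm E}\|\boldsymbol\delta_n\|^2+LD_\Pi+G^2\right).
$$

Combining these estimates,

$$
{\rm E}\|\boldsymbol\delta_{n+1}\|^2\le(1-m\mu+C\nu\mu)\,{\rm E}\|\boldsymbol\delta_n\|^2+C\mu\left(\beta^2+G\beta+\nu D_\Pi+\mu G^2\right).
$$

For small $\nu_0$, the first factor is at most $1-m\mu/2$. Moreover $\mu G^2=\nu\Lambda^2$ and $G\beta\le\mu D_\Pi+2\mu G^2+G\sigma\sqrt\nu$. Hence $\limsup_n{\rm E}\|\boldsymbol\delta_n\|^2$ is bounded by the right side of (4). The triangle inequality in $L^2$ completes the proof. ∎

*Consequence.* Under Assumptions 4 and 5, the last three terms in (4) are $o(L)$, uniformly over admissible $R$. Replacing $D_n$ by $D_\Pi$ therefore changes $J$ by a factor $1+O(\sqrt\nu)$. By (12), this does not affect Theorems 1–3.

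In their proofs we accordingly draw $\mathbf w$ from $\Pi_{\mathbf s}$ and measure $\mathbf w$ and $\mathbf s$ in units of $\sigma$. The rescaling preserves Assumption 2, sets $\sigma=1$ in (3), and gives the nonzero coefficients the density $f$.

### 9.3 Proof of Lemma 2

Write $A_0={\rm E}_0X^2$, $b(a)={\rm E}_aX-a$, and $\|b\|^2=\int b^2f$. For a large constant $\lambda_0=\lambda_0(\epsilon)$, put

$$
\lambda_+=\max\{\lambda_0,V'(1)\},\qquad \lambda_-=\max\{\lambda_0,-V'(-1)\},
$$

where $V'$ is any subgradient.

*Step 1: variance of a nonzero tap.* We have $1+b'(a)={\rm Var}_aX\in[0,1/m]$. Integrate by parts against $f$, as in the proof of the van Trees inequality, and apply Cauchy–Schwarz:

$$
\int{\rm Var}_aX\,f(a)\,da=1+\eta^2\int a\,b(a)f(a)\,da\ \ge\ 1-\eta\|b\|\ \ge\ 1-\eta-\eta\|b\|^2. \tag{16}
$$

*Step 2: error of a zero tap.* We claim that

$$
A_0\ge(1-\epsilon)(\lambda_+^{-2}+\lambda_-^{-2}). \tag{17}
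$$

We may assume $A_0\le2/\lambda_0^2<1/16$, since otherwise (17) is immediate.

Let $p$ be the density of $X$ at $a=0$. By Chebyshev's inequality, $p\ge1/2$ somewhere in $[-1/2,1/2]$. Log-concavity then gives $p\ge\min\{1/2,p(1)\}$ on $[1/2,1]$, so $A_0\ge\min\{1/2,p(1)\}/8$. Thus $p(1)\le8A_0$, and likewise $p(-1)\le8A_0$.

Keep $p$ on $[-1,1]$, replace its value at $\pm(1+u)$ by $p(\pm1)e^{-\lambda_\pm u}$ for $u>0$, and normalize. The resulting density $\tilde p$ satisfies

$$
\int x^2\tilde p(x)\,dx\le\frac{A_0(1+80/\lambda_0)}{1-A_0}. \tag{18}
$$

The derivative of $-\log\tilde p$ lies in $[-\lambda_-,\lambda_+]$ almost everywhere. Hence the distribution function $F$ of $\tilde p$ satisfies

$$
\tilde p\le\min\{\lambda_-F,\ \lambda_+(1-F)\}.
$$

Equality holds for the law of $\xi_+/\lambda_+-\xi_-/\lambda_-$, where $\xi_\pm$ are independent standard exponentials. The quantile function $Q$ of $\tilde p$ therefore has increments at least as large as those of that law.

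A variance equals $\frac12\iint(Q(u)-Q(u'))^2\,du\,du'$. So the variance of $\tilde p$ is at least $\lambda_+^{-2}+\lambda_-^{-2}$. Together with (18), this proves (17) for large $\lambda_0$.

*Step 3: bias of a nonzero tap.* Let $0\le\lambda\le V'(1)$ and $a\ge0$. By strong convexity, the minimizer of $V(x)-ax$ is at most $1+(a-\lambda)_+/m$. Lemma 3 then gives

$$
{\rm E}_aX\le c_1+(a-\lambda)_+/m,\qquad c_1=1+m^{-1/2}.
$$

Thus $|b(a)|\ge(\theta_{\lambda,\rho}(a)-c_1)_+$, and (14) yields

$$
\int_0^\infty b^2f\ \ge\ f(\lambda/\rho)\,\frac{(\lambda-c_1)_+^3}{3\rho}.
$$

If $\lambda_+>\lambda_0$, take $\lambda=\min\{\lambda_+,2t\}$. For small $\eta t$ we obtain

$$
\int_0^\infty b^2f\ \ge\ (1-\epsilon)\frac{f_0\min\{\lambda_+,2t\}^3}{3\rho}-C\eta. \tag{19}
$$

If $\lambda_+=\lambda_0$, then (19) holds trivially for large $C$. The same bound holds on the negative half-line with $\lambda_-$.

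*Step 4: optimization.* For every $\lambda>0$,

$$
\frac{2q_0}{\lambda^2}+\frac{2q_1f_0\min\{\lambda,2t\}^3}{3\rho}\ \ge\ \Phi(q_0,q_1). \tag{20}
$$

For $\lambda\le2t$ this is (5). For $\lambda>2t$, the second term alone equals $32q_0/(3t^2)$, while $\Phi=10q_0/(3t^2)$.

Add the variance (16) to the squared bias, and use (17) and (19). Applying half of (20) to each of $\lambda_\pm$ and renaming $\epsilon$ proves the lemma. ∎

### 9.4 Proof of Theorem 1

For $R\in\mathcal F_P$, the law $\Pi_{\mathbf s}$ factorizes over the groups, and the penalty of each group satisfies Assumption 2. It suffices to consider one group, whose vectors and penalty we again call $\mathbf w$, $\mathbf s$ and $R$.

Fix a tap $k$ with $j$ neighbors, and condition on the other coefficients of its group. When $s_k=a$, the marginal density of $w_k$ is proportional to $e^{ax-V(x)}$, where

$$
e^{-V(w_k)}=\int\exp\Big(\sum_{i\ne k}s_iw_i-\tfrac12\|\mathbf w\|^2-R(\mathbf w)\Big)\prod_{i\ne k}dw_i.
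$$

The function $V$ is finite and does not depend on $a$. The integrand remains log-concave after multiplication by $e^{mw_k^2/2}$. Marginals of log-concave functions are log-concave by Prékopa's theorem [20], so $V$ is $m$-strongly convex.

By the Markov property, the conditional odds that $s_k=0$ are $q_0(z)/q_1(z)$, where $z$ is the pattern of the neighbors. A nonzero $s_k$ has density $f$.

By (12) and (13), Lemma 2 applies for small $\nu$, uniformly in $R$, in the group length, and in the conditioning. Its conclusion is homogeneous in $(q_0,q_1)$, so averaging gives

$$
{\rm E}(w_k-s_k)^2\ \ge\ S(1-C\eta)+(1-\epsilon)S\gamma^j\mathcal E.
$$

We have $\eta=o(\mathcal E)$ and $\gamma^j\ge B^{-4/5}$. Averaging over $k$ and letting $\epsilon\to0$ proves the theorem. ∎

### 9.5 Proof of Theorem 2

In this proof the constants $C$ do not depend on $M$. We take $M$ large enough that $\rho'\ge\rho/2$, and then let $\nu\to0$.

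*Admissibility.* Each function $\phi=\phi_{t(z),\rho'}$ vanishes outside $[-C\tau,C\tau]$. It satisfies $|\phi|\le C\tau^2$, $|\phi'|\le C\tau$, and $\phi''\ge-\rho'$ as a distribution. The products of gates in (10) are nonnegative and sum to one over $z$.

The terms of the distributional Hessian of $R^\star$ in which both derivatives fall on $\phi$ therefore form a diagonal matrix bounded below by $-\rho'\mathbf I$. The remaining terms form a matrix with at most five nonzero diagonals and with entries $O(\tau/T+\tau^2/T^2)=O(1/M)$. Assumption 2 follows for a suitable $C_0$.

Also $|\partial_kR^\star|\le C\tau$. In the original units, $|\partial_kR|\le C\eta\tau\sigma_s\le\sigma_s$ for small $\nu$, which gives Assumption 3.

*Conditional laws.* Given $\mathbf s$ and the other taps, $w_k$ has density proportional to $\exp(-(x-s_k)^2/2-\psi(x))$, where

$$
\psi(x)=\sum_{z'}\omega_{z'}\phi_{t(z'),\rho'}(x)+H\chi_1(x/T),\qquad \omega_{z'}=\prod_{j\sim k}\chi_{z'_j}(w_j/T),
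$$

and $|H|\le C\tau^2$. The potential is $m$-strongly convex, and its minimizer $x^*$ satisfies $|x^*-s_k|\le C\tau\le T/4$. Lemma 3(a) then gives ${\rm P}\{|w_k-s_k|>T\mid\mathbf s\}\le e^{-\tau}$ for every $k$.

Fix $k$, and condition on the support of $\mathbf s$. Let $z$ be the true pattern of the neighbors of $k$. The event

$$
\Omega=\{|w_j-s_j|\le T\text{ for all }j\sim k\}
$$

has probability at least $1-2e^{-\tau}$ given $\mathbf s$. On $\Omega$, the gate $\chi_1$ equals $0$ at every zero neighbor and $1$ at every neighbor with $|s_j|\ge3T$.

*A zero tap.* On $\Omega$, the weights $\omega$ are supported on patterns $z'\le z$, and these have $t(z')\ge t(z)$ by Property 1. The potential is even and convex, with right derivative at least $t(z)$ at the origin. Using Lemma 3(b) on $\Omega$ and Lemma 3(a) off it,

$$
{\rm E}\,w_k^2\le\frac{2}{t(z)^2}+Ce^{-\tau}. \tag{21}
$$

*A nonzero tap.* Let $s_k=a$. If $|a|>3T$, then $\psi$ is constant on $[a-T,a+T]$ and $x^*=a$. On that interval the law is a truncated Gaussian, and Lemma 3(a) bounds the tail. The conditional mean square error is at most $1+e^{-\tau}$.

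If $|a|\le3T$, Lemma 3(a) bounds that error by

$$
(|x^*-a|+m^{-1/2})^2\le|x^*-a|^2+C\tau.
$$

The term $C\tau$ contributes $O(\eta T\tau)=o(\mathcal E)$ after integration against $f$. For the term $|x^*-a|^2$ there are three cases.

1. Suppose $T/2<|a|\le3T$. Then $|x^*|\ge T/4$, where all the functions $\phi$ vanish. Hence $|x^*-a|=|\psi'(x^*)|\le C\tau/M$. The contribution is at most $C\eta T\tau^2/M^2\le C\mathcal E/M$.
2. Suppose $|a|\le T/2$, $\Omega$ holds, and every nonzero neighbor has $|s_j|\ge3T$. Then $|x^*|<T$ and $\psi=\phi_{t(z),\rho'}$ near $x^*$, so $|x^*-a|=\theta_{t(z),\rho'}(|a|)$. By (14), the contribution is at most $2f_0t(z)^3/(3\rho')$.
3. Suppose $|a|\le T/2$ and the other conditions of case 2 fail. Given $a$, this has probability $O(\eta T+e^{-\tau})=o(1)$. The contribution is $o(1)\cdot\eta T\tau^2=o(\mathcal E)$.

Replacing $\rho'$ by $\rho$ costs a further $C\mathcal E/M$. A nonzero tap therefore satisfies

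$$
{\rm E}(w_k-s_k)^2\le1+\frac{2f_0t(z)^3}{3\rho}+(C/M+o(1))\mathcal E. \tag{22}
$$

Weight (21) by $q_0(z)$ and (22) by $q_1(z)$, and sum over $z$. The threshold $t(z)$ minimizes (5), and $e^{-\tau}=o(S\mathcal E)$. By (13), a tap with $j$ neighbors has mean square error at most

$$
S\left[1+\left(\gamma^j+C/M+o(1)\right)\mathcal E\right].
$$

Averaging over the taps proves the upper bound. Letting $M\to\infty$ and using Theorem 1 gives (11). ∎

### 9.6 Proof of Theorem 3

Put $q_0=P(P+1)\pi_0/2$ and $q_1=\pi_1$, and let $t$ be given by (6). Since $\pi_1\asymp S$, we have $t\le C\tau$. Also $\Phi(q_0,q_1)=PS\,\Gamma_P'\mathcal E$. It suffices to show that the optimal mean square error of one group is

$$
(1+o(1))\left[P(1-\pi_0)+\Phi(q_0,q_1)\right]. \tag{23}
$$

*Lower bound.* The law of the group is proportional to $\exp(\langle\mathbf s,\mathbf w\rangle-V(\|\mathbf w\|))$, where $V(\|\cdot\|)$ is $m$-strongly convex on $\mathbb R^P$. Let $\lambda=\max\{\lambda_0,V'(1)\}$ with $\lambda_0=\lambda_0(\epsilon,P)$ large.

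If $\mathbf s=\mathbf 0$, the density of $\|\mathbf w\|$ has a nondecreasing ratio to $r^{P-1}e^{-\lambda r}$ on $[0,1]$. Comparison with this truncated gamma law gives

$$
{\rm E}\|\mathbf w\|^2\ \ge\ {\rm E}\big[\|\mathbf w\|^2\,\big|\,\|\mathbf w\|\le1\big]\ \ge\ (1-\epsilon)\frac{P(P+1)}{\lambda^2}.
$$

Now fix a nonempty support, and let $\mathbf b={\rm E}[\mathbf w\mid\mathbf s]-\mathbf s$. By rotation invariance, the conditional mean has the form $g(\|\mathbf s\|)\mathbf s$. The conditional covariance is the Jacobian of the conditional mean. At a coordinate with $s_j=0$, therefore,

$$
{\rm Var}(w_j\mid\mathbf s)=g(\|\mathbf s\|)\ \ge\ 1-\min\Big\{1,\frac{\|\mathbf b\|}{\|\mathbf s\|}\Big\}\ \ge\ 1-\epsilon\|\mathbf b\|^2-\min\Big\{1,\frac1{\epsilon\|\mathbf s\|^2}\Big\}.
$$

The last term has mean $o(1)$, because $\eta\to0$. At a nonzero coordinate, (16) applies to the marginal law, as in Appendix 9.4. For every nonempty support it follows that

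$$
{\rm E}\|\mathbf w-\mathbf s\|^2\ \ge\ P(1-o(1))+(1-P\epsilon)\,{\rm E}\|\mathbf b\|^2.
$$

If the support has one element, with value $a$, the mode has norm at most $1+(|a|-V'(1))_+/m$. Step 3 of Appendix 9.3, with $c_1=1+\sqrt{P/m}$, gives

$$
{\rm E}\|\mathbf b\|^2\ \ge\ (1-\epsilon)\frac{2f_0\min\{\lambda,2t\}^3}{3\rho}-C\eta.
$$

Average over the supports, apply (20), and let $\epsilon\to0$. This proves the lower bound in (23).

*Upper bound.* Use the BS-LMS penalty $\phi_{t,\rho}(\|\mathbf w\|)$. It satisfies Assumption 2 because $\phi_{t,\rho}(r)+\rho r^2/2$ is convex and increasing for $r\ge0$. It satisfies Assumption 3 because $\eta t\to0$.

If $\mathbf s=\mathbf 0$, Lemma 3(b) bounds the mean square error by $P(P+1)/t^2$.

If $\|\mathbf s\|>t/\rho+\tau$, the penalty is constant on the ball of radius $\tau$ about $\mathbf s$. As in Appendix 9.5, the error is then at most $P+e^{-\tau}$.

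In the remaining case the mode lies at distance $\theta_{t,\rho}(\|\mathbf s\|)$ from $\mathbf s$, so the error is at most $\theta_{t,\rho}(\|\mathbf s\|)^2+C\tau$. For a support of one element, (14) bounds the contribution by $2f_0t^3/(3\rho)+O(\eta\tau^2)$. For a larger support, this case has probability $O(\eta^2\tau^2)$ and contributes $O(\eta^2\tau^4)$. Both remainders are $o(\mathcal E)$ by (12).

Since $1-\pi_0\le PS$, averaging over the supports gives the upper bound in (23). ∎
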